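# Passive Stabilization of a Heavy Top on a Movable Base: Gyroscopic Shaping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kinetic shaping of Contreras and Ohsawa balances a heavy top by making its movable base behave as if its mass were negative. We ask when the top can be balanced by a force on the base that supplies no energy, assuming that there is no friction and that the total weight is compensated. For a non-spinning Lagrange top, this is possible if and only if a dimensionless mass ratio exceeds $8/9$. For a spherical pendulum, the bob must be more than eight times as heavy as the base. Above the threshold, the Lorentz force of a constant vertical field gives nonlinear Lyapunov stability. At or below it, a top released from rest off the vertical tilts by more than $41^\circ$ under every passive force. We also find the critical spin in closed form, leaving undecided the case where a nonzero spin is exactly critical. For asymmetric tops and top-heavy underwater vehicles at rest, with the center of mass on a principal axis, we decide stabilizability by smooth passive controllers except in a borderline case.

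**Key words.** Stabilization; controlled Lagrangians; passivity; gyroscopic forces; heavy top; KAM theory

**AMS subject classifications.** 37J25, 37J40, 70E17, 70Q05, 93D05, 93D15

## 1. Introduction

### 1.1. Motivating examples

This paper asks when a rigid body can be kept upright by a force that acts at one of its points and supplies no energy. The examples are those of Contreras and Ohsawa [9]: a heavy top on a movable base, and an underwater vehicle, which we take to be top-heavy.

Consider a Lagrange top of mass $m$ on a base of mass $M$, and set $\bar m=m+M$. Let $l$ be the distance from the junction to the center of mass of the top, and let $I_1=I_2$ and $I_3$ be its moments of inertia about the junction. The control of [9] cancels the total weight and adds the force $\mathcal K\ddot{\mathbf x}$, where $\mathbf x$ is the position of the base. The stabilizing gains found there satisfy $\mathcal K>M$, so the base acquires the negative mass $M-\mathcal K$. The actuator has to supply energy as soon as the base starts to move.

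Could a passive device do the same job? The answer depends on the two numbers
$$\mu:=\frac{m^2l^2}{\bar mI_1}\in(0,1),\qquad \sigma:=\frac{I_3\Omega_3}{\sqrt{m\mathrm glI_1}},$$
where $\Omega_3$ is the spin rate. Define
$$a:=2\Big(\frac{1-\mu}{\mu}\Big)^{1/3},\qquad \sigma_*:=\frac{2(a-1)}{\sqrt{a^2-2a+4}},\tag{1.1}$$
and note that $\sigma_*$ has the sign of $8/9-\mu$. We prove the following.

1. If $|\sigma|>\sigma_*$, then the workless force $B\,\mathbf e_3\times\dot{\mathbf x}$, with a suitable constant $B$, makes the upright top Lyapunov stable. This is the force on a charged base in a vertical magnetic field, and it requires no sensors.
2. If $|\sigma|<\sigma_*$, or if $\sigma=\sigma_*=0$, then no passive force stabilizes the top. This covers discontinuous and time-dependent controls with full knowledge of the state.
3. For a body at rest without axial symmetry, whose center of mass lies on a principal axis, stabilizability by smooth passive controllers is governed by the monotonicity of one explicit rational function.

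The first two statements form Theorem 4.3, and the third is Theorem 5.1. We do not decide the case $|\sigma|=\sigma_*>0$, nor the analogous borderline case of Theorem 5.1.

### 1.2. Controlled Lagrangians and gyroscopic stabilization

The method of controlled Lagrangians [4, 2] and its Hamiltonian counterpart [16] turn an unstable equilibrium into an extremum of a modified energy. The papers [9, 10] adapt it to Euler–Poincaré equations with advected parameters, and [7, 11] give general stabilizability results for one degree of underactuation. Passivity in that literature refers to the *modified* energy. Here we constrain the *physical* work of the actuator, as in the theory of dissipative systems [22].

Stabilization by workless forces goes back to Kelvin, Tait and Chetaev; see [3, 8], and Wang and Krishnaprasad [21] for its use in feedback design. Their theory requires an even degree of instability, and for linear systems this suffices if the gyroscopic force may act on all coordinates. The top has degree of instability two, but our force acts on neither of the unstable coordinates. The threshold (1.1) is the price of this underactuation. We have not found it, or the question it answers, in the literature.

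We note that the energy–Casimir method of [9] does not apply here, because the quadratic parts of the energy and the momentum have no definite combination. We use invariant tori instead, following Arnold [1] and the treatment of resonances in [6]. KAM confinement has been applied to uncontrolled underwater vehicles by Patrick [18] and by Patrick, Roberts and Wulff [19]. A special feature of our problem is that, without spin, the twist condition follows from a sign and holds at resonance too.

We also note that passive forces cannot give asymptotic stability, since there are nearby states with lower energy than the equilibrium. Stability always means Lyapunov stability in the variables $(\boldsymbol\Omega,\mathbf v,\boldsymbol\Gamma)$ of [9], and friction is not modeled.

## 2. Euler–Poincaré Equation and Passive Forces

### 2.1. Equations of motion

Let $(R,\mathbf x)\in\mathsf{SE}(3)$ be the configuration. Let $\boldsymbol\Omega$ and $\mathbf v$ be the angular and translational velocities in the body frame, and let $\boldsymbol\Gamma=R^{-1}\mathbf e_3$ be the upward direction. The center of mass is at $l\boldsymbol\chi$, with $l>0$ and $\boldsymbol\chi=(0,0,1)$. The kinetic energy
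$$K=\tfrac12\boldsymbol\Omega\cdot\mathbb I\boldsymbol\Omega+ml\,\mathbf v\cdot(\boldsymbol\Omega\times\boldsymbol\chi)+\tfrac12\mathbf v\cdot\mathbb M\mathbf v$$
is assumed positive definite, where $\mathbb I=\operatorname{diag}(I_1,I_2,I_3)$ and $\mathbb M=\operatorname{diag}(m_1,m_2,m_3)$. With $\boldsymbol\Pi=\partial K/\partial\boldsymbol\Omega$ and $\mathbf P=\partial K/\partial\mathbf v$, the controlled Euler–Poincaré equation of [9] is
$$\dot{\boldsymbol\Pi}=\boldsymbol\Pi\times\boldsymbol\Omega+\mathbf P\times\mathbf v-m\mathrm gl\,\boldsymbol\chi\times\boldsymbol\Gamma,\qquad \dot{\mathbf P}=\mathbf P\times\boldsymbol\Omega+\mathbf u,\qquad \dot{\boldsymbol\Gamma}=\boldsymbol\Gamma\times\boldsymbol\Omega.\tag{2.1}$$
The state is $\zeta=(\boldsymbol\Omega,\mathbf v,\boldsymbol\Gamma)\in\mathbb R^3\times\mathbb R^3\times\mathbb S^2$.

**Example 2.1** (Underwater vehicle). For a neutrally buoyant ellipsoidal vehicle, $\mathbf x$ is the center of buoyancy and $\mathbb M$ includes the added masses. The vehicle is top-heavy when $\boldsymbol\Gamma=\boldsymbol\chi$.

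**Example 2.2** (Heavy top on movable base). Here $\mathbb M=\bar m I$. As in [9], a constant vertical force cancels the total weight. We regard it as part of the system, like buoyancy, so that $\mathbf u$ is the remaining force. Remark 4.4 treats a base supported by a table instead.

### 2.2. Passive forces

The energy $E:=K+m\mathrm gl(\Gamma_3-1)$ satisfies $\dot E=\mathbf u\cdot\mathbf v$. By a *motion* we mean a locally absolutely continuous solution of (2.1) on $[0,\infty)$ with a locally integrable force $\mathbf u$.

**Definition 2.3.** A motion is *passive* if $\int_0^t\mathbf u\cdot\mathbf v\,dt'\le0$ for all $t\ge0$. An equilibrium is *passively stabilizable* if each of its neighborhoods $U$ contains a neighborhood $U'$ such that every point of $U'$ is the initial point of a passive motion that stays in $U$.

This is a weak requirement, since the force may be chosen separately for each initial point. It is met by any stabilizing device that starts with no stored energy and has no power supply.

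**Example 2.4** (Gyroscopic shaping). The force
$$\mathbf u=B\,\boldsymbol\Gamma\times\mathbf v\tag{2.2}$$
does no work, for any scalar function $B$. If $B\ne0$ is constant, then the closed loop is Lagrangian, with $-\frac B2\,\mathbf e_3\cdot(\mathbf x\times\dot{\mathbf x})$ added to the original Lagrangian. Differentiating along (2.1) shows that it conserves $E$ as well as
$$C_1=\mathbf P\cdot\boldsymbol\Gamma,\qquad C_2=\boldsymbol\Pi\cdot\boldsymbol\Gamma+\frac{\|\mathbf P\|^2}{2B}.\tag{2.3}$$

### 2.3. The Lagrange top

Until the end of Section 4, we assume that $I_1=I_2$ and $\mathbb M=\bar mI$. Then $\Omega_3$, and hence $\sigma$, is constant for every force. The equilibrium of interest is
$$\zeta_{\rm e}=(\Omega_3\boldsymbol\chi,\mathbf 0,\boldsymbol\chi).\tag{2.4}$$

Let $\mathbf q=R\boldsymbol\chi$ be the axis of the top. We measure time in units of $\sqrt{I_1/(m\mathrm gl)}$, the position $\mathbf x$ in units of $I_1/(ml)$, and energy in units of $m\mathrm gl$. Then $R\boldsymbol\Pi=\mathbf q\times(\dot{\mathbf q}+\dot{\mathbf x})+\sigma\mathbf q$ and $R\mathbf P=\dot{\mathbf x}/\mu+\dot{\mathbf q}$, and (2.1) becomes
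$$(\ddot{\mathbf q}+\ddot{\mathbf x}+\mathbf e_3)^\perp=\sigma\,\mathbf q\times\dot{\mathbf q},\qquad \frac1\mu\ddot{\mathbf x}+\ddot{\mathbf q}=R\mathbf u,\tag{2.5}$$
where $\perp$ denotes the part orthogonal to $\mathbf q$. Up to the constant energy of the spin, $E$ equals
$$\mathcal E=\frac1{2\mu}\|\dot{\mathbf x}\|^2+\dot{\mathbf x}\cdot\dot{\mathbf q}+\frac12\|\dot{\mathbf q}\|^2+q_3-1.$$
The spherical pendulum obeys the same equations with $\sigma=0$ and $\mu=m/(m+M)$.

## 3. Obstruction to Passive Stabilization

### 3.1. A virial identity

Release the top at a positive tilt with $\dot{\mathbf q}=\dot{\mathbf x}=\mathbf 0$. Every passive motion from this state has $\sup_t\mathcal E<0$. We show that such a motion cannot stay near the vertical, using a function of Chetaev type [8] whose derivative does not contain the force.

Let $\varphi$ be the angle between $\mathbf q$ and $\mathbf e_3$. Let $\mathbf t$ be the unit vector in the direction of increasing $\varphi$, and let $\mathbf n=\mathbf q\times\mathbf t$. Write
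$$\dot{\mathbf q}=w_1\mathbf t+w_2\mathbf n,\qquad \dot{\mathbf x}=V_1\mathbf t+V_2\mathbf n+V_3\mathbf q,\qquad p:=w_1+V_1.$$
Since $\dot\varphi=w_1$ and $\dot{\mathbf t}=-w_1\mathbf q+w_2\cot\varphi\,\mathbf n$, the $\mathbf t$-component of the first equation in (2.5) reads
$$\dot p=\sin\varphi-\sigma w_2-w_1V_3+w_2(w_2+V_2)\cot\varphi.\tag{3.1}$$

Given a positive continuous function $T(\varphi)$, set $\alpha=2/\mu-2$ and $\beta=T\cot\varphi$. Let $f>0$ solve $f'=\alpha f/T$, and define $W=f(\varphi)p$. Then (3.1) gives
$$\begin{aligned}\frac Tf\dot W+2\mathcal E={}&\frac{V_1^2+V_2^2+V_3^2}{\mu}+(2+\alpha)V_1w_1+(1+\alpha)w_1^2-TV_3w_1\\&+(2+\beta)V_2w_2+(1+\beta)w_2^2-\sigma Tw_2+T\sin\varphi-2(1-\cos\varphi).\end{aligned}\tag{3.2}$$
Minimizing over the $V_i$ brings in the concave polynomial
$$D(s):=1+s-\frac\mu4(2+s)^2.$$

**Lemma 3.1.** *Let $0<\varphi_1<\pi$. Suppose that, for all $\varphi\in(0,\varphi_1]$,*

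*(i) $0<T\le2\sqrt{1-\mu}/\mu$;*

*(ii) $D(T\cot\varphi)w^2-\sigma Tw+T\sin\varphi-2(1-\cos\varphi)\ge0$ for all $w\in\mathbb R$.*

*Then every motion with spin $\sigma$ and $\sup_t\mathcal E<0$ has $\varphi(t)>\varphi_1$ at some time.*

*Proof.* Suppose that $\mathcal E\le-\varepsilon<0$ and $\varphi\le\varphi_1$ for all $t$. Then $1-\cos\varphi\ge\varepsilon$ and the kinetic energy is at most $2$. Hence $W$ is bounded and $f/T$ has a positive lower bound.

We have $D(\alpha)=(1-\mu)/\mu$. The minimum of the right-hand side of (3.2) over the $V_i$ is therefore
$$\Big(\frac{1-\mu}\mu-\frac{\mu T^2}4\Big)w_1^2$$
plus the expression in (ii) with $w=w_2$. Both terms are nonnegative. Thus $\dot W\ge2\varepsilon f/T$ almost everywhere, which contradicts the boundedness of $W$. ∎

### 3.2. Critical spin and critical tilt

**Proposition 3.2** (Slowly spinning top). *If $|\sigma|<\sigma_*$, then the equilibrium (2.4) is not passively stabilizable.*

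*Proof.* Here $a>1$. Since $\mu=8/(a^3+8)$,
$$D(a)=\frac{a^2(a-1)}{a^2-2a+4}>0.$$
Take $T=a\tan\varphi$ and substitute $w=w'\tan\varphi$. Condition (ii) becomes
$$D(a)w'^2-\sigma aw'+a\cos\varphi-\frac{2\cos^2\varphi}{1+\cos\varphi}\ge0.$$
At $\varphi=0$ its discriminant is $\sigma^2a^2-4(a-1)D(a)=a^2(\sigma^2-\sigma_*^2)<0$. So (i) and (ii) hold for some $\varphi_1>0$. Every passive motion released with $\dot{\mathbf q}=\dot{\mathbf x}=\mathbf 0$ at a positive tilt, however small, must then exceed the tilt $\varphi_1$. ∎

Without spin, the identity gives the best possible angle. Set $\lambda=\sqrt{1-\mu}$ and define $\varphi_*\in(0,\pi)$ by
$$\tan^2\frac{\varphi_*}2=\min\Big\{\frac{\lambda^2}{\mu^2},\ \frac{1+3\lambda}{1+\lambda}\Big\}.$$
For $\mu\le8/9$ we have $\varphi_*\ge2\arctan(3/8)>41^\circ$.

**Proposition 3.3** (Non-spinning top). *Let $\sigma=0$ and $\mu\le8/9$. Every motion with $\sup_t\mathcal E<0$ exceeds the tilt $\varphi_*$, and so (2.4) is not passively stabilizable. Conversely, for each $\varphi_0\in(\varphi_*,\pi)$ there are passive motions with $\sup_t\mathcal E<0$ whose tilt stays arbitrarily close to $\varphi_0$.*

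*Proof.* Take $T=2\tan(\varphi/2)$. Then $T\sin\varphi=2(1-\cos\varphi)$ and $\beta=1-\tan^2(\varphi/2)$, so (ii) says that $D(\beta)\ge0$. We have
$$D(1)=2-\frac{9\mu}4\ge0,\qquad D\Big(\frac{-2\lambda}{1+\lambda}\Big)=0.$$
By concavity, Lemma 3.1 applies with $\varphi_1=\varphi_*$.

For the converse, it is enough to solve the first equation in (2.5), since the second defines the force. A solution with periodic energy is passive if we start it at a maximum of $\mathcal E$.

*Case 1: $\tan(\varphi_0/2)>\lambda/\mu$.* We use a planar vibration of Kapitza type (compare [5]), with $w_2=V_2=0$. Only (3.1) has to be solved. Let $s$ be smooth and periodic with mean zero, $|s|\le1$, and mean square $1-\delta$. Set
$$w_1=w\,s(t/\varepsilon),\qquad V_3=V s(t/\varepsilon),\qquad w^2=\frac{\sin\varphi_0}\lambda,\qquad \varphi(0)=\varphi_0,\qquad p(0)=0.$$
Choose the constant $V$ so that the right-hand side of (3.1) has mean zero. Then the solution is periodic, with $\varphi=\varphi_0+O(\varepsilon)$, $V_1=-w_1+O(\varepsilon)$, and $wV=\sin\varphi_0+O(\varepsilon+\delta)$. Hence
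$$\mathcal E\le\frac\lambda\mu\sin\varphi_0-(1-\cos\varphi_0)+O(\varepsilon+\delta),$$
which is negative for small $\varepsilon$ and $\delta$.

*Case 2: $\tan^2(\varphi_0/2)>(1+3\lambda)/(1+\lambda)$.* Now $\varphi_0>\pi/2$, $\beta<0$, and $D(\beta)<0$. Take a steady precession at the tilt $\varphi_0$, with $w_1=V_1=V_3=0$ and $V_2=-\mu(2+\beta)w_2/2$. The $\mathbf n$-component of the equation holds identically. Since $\cot\varphi_0<0$ and $\mu(2+\beta)/2<1$, equation (3.1) determines a positive value of $w_2^2$. Then (3.2) gives $2\mathcal E=D(\beta)w_2^2<0$. ∎

## 4. Controlled Lagrangian and Stability Analysis

### 4.1. Controlled Lagrangian

Apply (2.2) with the constant $B=\bar mb\sqrt{m\mathrm gl/I_1}$. In (2.5) this means $R\mathbf u=(b/\mu)\,\mathbf e_3\times\dot{\mathbf x}$. A reflection in a vertical plane changes the signs of $\sigma$ and $b$, so we may assume that $\sigma\ge0$.

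If $b=0$, then $\dot{\mathbf x}+\mu\dot{\mathbf q}$ is constant, and $\mathbf q$ moves like the axis of a top with a fixed pivot and transverse moment of inertia $1-\mu$. The classical criterion [14, Theorem 15.10.1] then gives stability for $\sigma>2\sqrt{1-\mu}$. It remains to consider
$$\sigma>\sigma_*,\qquad0\le\sigma\le2\sqrt{1-\mu}.\tag{4.1}$$

Set $\xi=q_1+iq_2$ and $y=x_1+ix_2$, and write $\xi\wedge\xi'=\operatorname{Im}(\bar\xi\xi')$. The momentum $\dot x_3/\mu+\dot q_3$ is conserved. After Routh reduction with respect to $x_3$, and up to a total derivative, the Lagrangian of (2.5) is
$$L=\frac{|\dot y|^2}{2\mu}+\operatorname{Re}(\dot{\bar y}\dot\xi)+\frac{|\dot\xi|^2}2+\frac{1-\mu}2\dot q_3^2+1-q_3-\sigma\frac{\xi\wedge\dot\xi}{1+q_3}-\frac b{2\mu}\,y\wedge\dot y,\tag{4.2}$$
where $q_3=\sqrt{1-|\xi|^2}$. The last two terms generate the forces $\sigma\mathbf q\times\dot{\mathbf q}$ and $R\mathbf u$. Its expansion is $L=L_2+L_4+\cdots$, with
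$$8L_4=(1-\mu)\Big(\frac d{dt}|\xi|^2\Big)^2+|\xi|^4-\sigma|\xi|^2\,\xi\wedge\dot\xi.\tag{4.3}$$

### 4.2. Normal modes

The linearized equations are
$$\ddot\xi+\ddot y-\xi=i\sigma\dot\xi,\qquad\ddot y+\mu\ddot\xi=ib\dot y.$$
Define
$$d(\omega)=\omega^2-\sigma\omega+1>0,\qquad X(\omega)=\omega-\frac{\mu\omega^3}{d(\omega)}.$$
The pair $\xi=e^{i\omega t}$, $\dot y=-i\,d(\omega)\xi/\omega$ is a solution exactly when $\omega\neq0$ is a root of the cubic
$$\Delta(\omega):=d(\omega)\big(X(\omega)-b\big)=(1-\mu)\omega^3-(b+\sigma)\omega^2+(1+b\sigma)\omega-b.$$

**Lemma 4.1.** *Assume (4.1). There are critical points $0<\omega_-<\omega_+$ of $X$ such that $\mathcal B:=(X(\omega_+),X(\omega_-))$ is a nonempty interval of positive numbers. For $b\in\mathcal B$, the roots of $\Delta$ satisfy*
$$0<\omega_1<\omega_-<\omega_2<\omega_+<\omega_3.$$

*Proof.* Write $\sigma=2(s-1)/\sqrt{s^2-2s+4}$ with $s\ge1$. This expression increases with $s$, so $s>a$. At $\omega_0=\sqrt{s^2-2s+4}/s$ we have $d(\omega_0)=4/s^2$, and
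$$X'(\omega_0)=1-\mu\frac{\omega_0^2(\omega_0^2-2\sigma\omega_0+3)}{d(\omega_0)^2}=1-\frac{s^3+8}{a^3+8}<0.$$
Let $(\omega_-,\omega_+)$ be the component of $\{X'<0\}$ containing $\omega_0$. Its endpoints are positive and finite because $X'(0)=1$ and $X'(\infty)=1-\mu$. The bound $\sigma\le2\sqrt{1-\mu}$ gives $X\ge0$ on $(0,\infty)$. Since $X(0)=0$ and $X(\infty)=\infty$, the intermediate value theorem provides the three roots. ∎

Fix any $b$ for which $\Delta$ has roots $0<\omega_1<\omega_2<\omega_3$; necessarily $b>0$. The Hamiltonian $H$ of (4.2) depends only on
$$\xi,\qquad p_\xi=\partial L/\partial\dot\xi,\qquad P=\dot y/\mu+\dot\xi,$$
and $\{\operatorname{Re}P,\operatorname{Im}P\}=-b/\mu$. So we have a Hamiltonian system on $\mathbb C^3$ with a symplectic form independent of $\sigma$. It is invariant under simultaneous rotation of the three variables, which is generated by
$$J=\xi\wedge p_\xi+\frac\mu{2b}|P|^2.$$

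The eigenvectors of the linearization are
$$(\xi,p_\xi,P)=\Big(1,\ i\Big(\frac\sigma2-\frac1{\omega_j}\Big),\ -\frac{ib\,d(\omega_j)}{\mu\omega_j^2}\Big).$$
Let $z_j$ be the coordinates along them, so that $\xi=z_1+z_2+z_3$. The Hermitian form $J$ is conserved and the frequencies are distinct, so $J$ is diagonal. Substituting the eigenvectors and $b=X(\omega_j)$ gives
$$J=\sum_jN_j,\qquad N_j=\kappa_j|z_j|^2,\qquad\kappa_j=\frac{d(\omega_j)\Delta'(\omega_j)}{2\mu\omega_j^3}.$$
In particular, $\kappa_1,\kappa_3>0>\kappa_2$. Since $J$ generates $z\mapsto e^{it}z$, the pairs $(\arg z_j,N_j)$ are canonical. The Legendre transformation gives
$$H=\sum_j\omega_jN_j-L_4+O(|z|^6),\tag{4.4}$$
where $L_4$ is evaluated at $\xi=\sum z_j$ and $\dot\xi=\sum i\omega_jz_j$.

The equations $\sum N_j=\sum\omega_jN_j=0$ say that $N_j$ is proportional to $1/\Delta'(\omega_j)$. They define the cone $\mathcal C$ on which
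$$|z_j|^2\ \text{ is proportional to }\ n_j:=\frac{\omega_j^3}{d(\omega_j)\Delta'(\omega_j)^2}>0.\tag{4.5}$$
The conservation of $H$ and $J$ does not prevent an escape along $\mathcal C$. Lemma A.1 rules out such an escape if the time average $\langle L_4\rangle$ along the linear flow has no zero on $\mathcal C\setminus\{0\}$.

### 4.3. Nonlinear stability

**Proposition 4.2** (Stabilization by gyroscopic shaping). *Assume (4.1). The equilibrium (2.4) is Lyapunov stable for all but finitely many $b\in\mathcal B$. If $\sigma=0$, it is Lyapunov stable for every $b$ for which $\Delta$ has three distinct positive roots.*

*Proof.* We verify the hypothesis of Lemma A.1, with the perturbation of $\sigma$ as the parameter $\nu$. This suffices because $\Omega_3$ and $\dot x_3/\mu+\dot q_3$ are conserved, while $\Omega_1^2+\Omega_2^2=\|\dot{\mathbf q}\|^2$, $\|\mathbf v\|=\|\dot{\mathbf x}\|$, and $\Gamma_3=q_3$.

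If $\sigma=0$, then (4.3) gives $8\langle L_4\rangle\ge\langle|\xi|^4\rangle>0$ for every $z\ne0$, and we are done.

In general, the only possible nontrivial resonance in $L_4$ is $\omega_1+\omega_3=2\omega_2$. Away from it, $\langle L_4\rangle$ on $\mathcal C\setminus\{0\}$ is a positive multiple of
$$\Theta(b)=\sum_j(1-\sigma\omega_j)n_j^2+2\sum_{j<k}\big[2-\sigma(\omega_j+\omega_k)+(1-\mu)(\omega_j-\omega_k)^2\big]n_jn_k.$$
This is a symmetric rational function of the roots of $\Delta$, and hence a rational function of $b$.

Let $b$ tend to the endpoint $X(\omega_-)$ of $\mathcal B$. Then $\omega_-$ becomes a multiple root, so $\omega_1,\omega_2\to\omega_-$, while $\omega_3>\omega_+$. By (4.5), $n_1/n_2\to1$ and $n_3/n_2\to0$. Therefore
$$\Theta/n_2^2\to6(1-\sigma\omega_-).$$
At the other endpoint the limit is $6(1-\sigma\omega_+)$. These limits cannot both vanish, so $\Theta$ has finitely many zeros.

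Finally, $\prod_k(\omega_1+\omega_2+\omega_3-3\omega_k)$ is a polynomial in $b$ that is nonzero at the endpoints of $\mathcal B$. So only finitely many $b$ are resonant. ∎

Propositions 3.2, 3.3 and 4.2, together with the case $b=0$ from Section 4.1, give our main result.

**Theorem 4.3** (Passive stabilization of the Lagrange top). *Consider the equilibrium (2.4) of a Lagrange top on a movable base, and let $\sigma_*$ be given by (1.1).*

*(i) If $|\sigma|>\sigma_*$, then the force (2.2) with a suitable constant $B$ makes it Lyapunov stable.*

*(ii) If $|\sigma|<\sigma_*$, or if $\sigma=\sigma_*=0$, then it is not passively stabilizable.*

*In particular, the non-spinning top is passively stabilizable if and only if $m^2l^2>\frac89\bar mI_1$, and the spherical pendulum if and only if $m>8M$.*

**Remark 4.4.** Suppose that the base slides on a frictionless horizontal table. The reaction of the table does no work, so the obstructions of Section 3 still apply. In (4.2), (4.3) and $\Theta$, the coefficient $1-\mu$ is replaced by $1$, and the proof of Proposition 4.2 is unchanged. Thus an inverted pendulum on a charged puck can be balanced by a constant vertical magnetic field exactly when $m>8M$.

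For a numerical illustration, take a pendulum with $m=19M$ and $b=1/2$. Then $20\Delta=\omega^3-10\omega^2+20\omega-10$ has roots near $0.78$, $1.70$ and $7.52$, so the upright position is stable. The pendulum simulated in [9] has $\mu\approx0.24$ and $\varphi_*\approx108.5^\circ$. Released from rest off the vertical, it drops below the horizontal under every passive force. For a top with $\mu=1/2$, the critical spin is $2$ on a fixed base, $\sqrt2$ on a free base, and $\sigma_*=1$ on the best passive base.

## 5. Asymmetric Tops and Underwater Vehicles

### 5.1. The criterion

We return to (2.1) in the original units, with arbitrary diagonal $\mathbb I$ and $\mathbb M$, and consider the rest state $\zeta_{\rm e}=(\mathbf 0,\mathbf 0,\boldsymbol\chi)$. Set $A_1=I_2$, $A_2=I_1$, and
$$X_i(\omega)=m_i\omega-\frac{m^2l^2\omega^3}{A_i\omega^2+m\mathrm gl},\qquad Z=X_1X_2.$$
Both $X_i$ are positive for $\omega>0$, because $K$ is positive definite.

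A *smooth passive controller* consists of a state $\theta\in\mathbb R^n$ with $n\ge0$, and smooth laws $\dot\theta=F(\zeta,\theta)$ and $\mathbf u=\mathbf u(\zeta,\theta)$ that vanish at $(\zeta_{\rm e},0)$. We require a smooth storage function $S(\theta)$, with a nondegenerate minimum at $0$, such that $\dot S\le-\mathbf u\cdot\mathbf v$.

**Theorem 5.1** (Passive stabilization without axial symmetry).

*(i) If $Z'>0$ on $(0,\infty)$, then for every smooth passive controller the linearized closed loop has an eigenvalue with positive real part.*

*(ii) If $Z'(\omega)<0$ for some $\omega>0$, then there is a smooth function $B(\zeta)$ for which the workless force (2.2) makes $\zeta_{\rm e}$ Lyapunov stable. Moreover, there is a constant $C$ such that $\|\zeta(t)-\zeta_{\rm e}\|\le C\|\zeta(0)-\zeta_{\rm e}\|$ for all $t\ge0$ and all $\zeta(0)$ near $\zeta_{\rm e}$.*

For an axisymmetric vehicle, the condition in (ii) is $m^2l^2>\frac89m_1I_1$.

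Both parts rest on the energy of harmonic oscillations. With $\xi_i=-\Gamma_i$, the linearization of (2.1) gives $(\dot\xi_1,\dot\xi_2)=(\Omega_2,-\Omega_1)$ and
$$A_i\ddot\xi_i+ml\dot v_i=m\mathrm gl\,\xi_i,\qquad m_i\dot v_i+ml\ddot\xi_i=u_i,\qquad i=1,2.\tag{5.1}$$
The quadratic part of $E$ is $e_1+e_2+\frac12I_3\Omega_3^2+\frac12m_3v_3^2$, where
$$e_i=\tfrac12\big(A_i\dot\xi_i^2+2ml\,v_i\dot\xi_i+m_iv_i^2-m\mathrm gl\,\xi_i^2\big).$$
A harmonic solution of frequency $\omega>0$, with phases $\psi_i=\omega t+\delta_i$, has the form
$$\xi_i=r_i\cos\psi_i,\qquad v_i=\hat v_i\sin\psi_i,\qquad u_i=X_i\hat v_i\cos\psi_i,\qquad\hat v_i=\frac{A_i\omega^2+m\mathrm gl}{ml\omega}\,r_i.$$
Along it,
$$e_i=\tfrac12m\mathrm gl\,r_i^2\big(\tau_i\sin^2\psi_i-\cos^2\psi_i\big),\tag{5.2}$$
where $\tau_i(\omega)>0$ because $K$ is positive definite. Substitution shows that
$$m\mathrm gl\,r_i^2(\tau_i+1)=\hat v_i^2X_i/\omega,\qquad m\mathrm gl\,r_i^2(\tau_i-1)=\hat v_i^2X_i',\tag{5.3}$$
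and hence
$$\frac{\omega Z'}Z=\frac{2(\tau_1\tau_2-1)}{(\tau_1+1)(\tau_2+1)}.\tag{5.4}$$

### 5.2. Instability

*Proof of Theorem 5.1(i).* Let $A$ be the linearized closed loop and $\mathcal H$ the Hessian of $E+S$. Then $\mathcal H$ is nondegenerate with exactly two negative eigenvalues, and it is positive definite on $\{\xi_1=\xi_2=0\}$. Passivity gives $A^T\mathcal H+\mathcal HA\le0$.

For $A_\varepsilon=A-\varepsilon\mathcal H$ with $\varepsilon>0$, the matrix $A_\varepsilon^T\mathcal H+\mathcal HA_\varepsilon$ is negative definite. By the inertia theorem [17], the number of eigenvalues of $A_\varepsilon$ with positive real part equals the number of negative eigenvalues of $\mathcal H$. The form $\mathcal H$ is negative on the resulting unstable plane, since it decreases along solutions and tends to zero there in backward time. Letting $\varepsilon\to0$ along a subsequence, we obtain an $A$-invariant plane on which $\mathcal H\le0$ and on which the eigenvalues of $A$ have nonnegative real parts.

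Suppose that these real parts vanish. A null vector of $A$ has $\xi_1=\xi_2=0$ by (5.1), so it cannot lie in the plane. The plane therefore carries a harmonic solution, with $(r_1,r_2)\ne0$ and $e_1+e_2\le0$ at all times. Evaluating (5.2) when $\cos\psi_1=0$, and again when $\cos\psi_2=0$, gives
$$\tau_1r_1^2\le r_2^2,\qquad\tau_2r_2^2\le r_1^2.$$
Thus $\tau_1\tau_2\le1$, which contradicts $Z'>0$ by (5.4). ∎

### 5.3. Stabilization by a modulated gyroscopic force

Without axial symmetry, invariant tori no longer confine the motion. We instead modulate $B$, in the manner of Jurdjevic and Quinn [13], so that the modes of positive energy give up their energy to the mode of negative energy. This transfer reduces the amplitudes of both.

*Proof of Theorem 5.1(ii).* *Step 1: The constant part of $B$.* Let $(\omega_-,\omega_+)$ be a component of $\{\omega>0:Z'<0\}$. The equation $Z=B_0^2$ is cubic in $\omega^2$, and $Z(0)=0$, $Z(\infty)=\infty$. Take $B_0^2$ slightly larger than $Z(\omega_+)$. As in Section 4, there are three simple positive roots $\omega_1<\omega_2<\omega_3$, with $\omega_1<\omega_-$ and with $\omega_2,\omega_3$ close to $\omega_+$. We may thus assume that
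$$\omega_1+\omega_3<2\omega_2.\tag{5.5}$$

With $B=B_0$, the system (5.1) has a mode of each frequency $\omega_j$, given by
$$\psi_2=\psi_1-\pi/2,\qquad X_1\hat v_1=B_0\hat v_2,\qquad X_2\hat v_2=B_0\hat v_1.$$
In each mode $(v_1,v_2)$ traces a nondegenerate ellipse. The energy of the mode is constant, and by (5.2) and (5.3) its mean is $\frac14X_1\hat v_1^2Z'/Z$. So the second mode has negative energy, and the other two have positive energy.

*Step 2: Coordinates.* Let $c=(C_1/\sqrt{m_3},C_2/\sqrt{I_3})$, with $B=B_0$ in (2.3). Let $h\in\mathbb R^6$ collect the first two components of $\boldsymbol\Omega$, $\mathbf v$ and $\boldsymbol\Gamma$. Then $(c,h)$ are local coordinates centered at $\zeta_{\rm e}$, and we write $|\zeta|$ for their norm. For $B=B_0$ the vector $c$ is constant. By symmetry under the half-turn about $\boldsymbol\chi$, the vector field is odd in $h$ and $E$ is even in $h$.

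The eigenvalues $\pm i\omega_j$ are simple. So a linear change of $h$, analytic in $c$, gives $h=(z,\eta)\in\mathbb R^2\times\mathbb R^4$ such that the linear part of the vector field is block diagonal and
$$E=\tfrac12\big(|c|^2+|\eta|^2-|z|^2\big)+O(|c|^3+|h|^4).\tag{5.6}$$
Here $z$ describes the second mode. Both blocks are skew-symmetric, because $E$ is conserved.

By (5.5), neither $\omega_1$ nor $\omega_3$ is an integer multiple of $\omega_2$. Lemma A.2 therefore gives invariant discs $\eta=\Psi(c,z)=O(|z|^3)$. We replace $\eta$ by $\eta-\Psi$. Then (5.6) persists, and for $B=B_0$ we have
$$\dot z=A_z(c)z+O(|h|^3),\qquad\dot\eta=A_\eta(c)\eta+O(|h|^2|\eta|).\tag{5.7}$$

*Step 3: The modulation.* Let $Y$ be the vector field produced by the force $\boldsymbol\Gamma\times\mathbf v$. It vanishes at $h=0$, and $Yc=O(|h|^2)$ by symmetry. Near $\zeta_{\rm e}$ define
$$Q=Y\big(\tfrac12|\eta|^2\big),\qquad B=B_0-kQ,$$
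with a constant $k>0$ to be chosen, and extend $B$ smoothly. We have $Q=Q_0+O(|\zeta|^2|\eta|)$, where $Q_0$ is quadratic in $h$.

Let $\mathbf v^z$ and $\mathbf v^\eta$ be the horizontal velocities of the two components of $h$ in the linearization at $\zeta_{\rm e}$. By (5.6), $Q_0$ is the pairing, under the Hessian of $E$, of the $\eta$-component with the linear part of $Y$. Since $Y$ changes $\mathbf P$ but not $\boldsymbol\Pi$ or $\boldsymbol\Gamma$,
$$Q_0=\mathbf v^\eta\cdot\big(\boldsymbol\chi\times(\mathbf v^z+\mathbf v^\eta)\big)=\mathbf v^\eta\cdot(\boldsymbol\chi\times\mathbf v^z).$$

We claim that $Q_0$ does not vanish identically on any linear solution with $z\ne0$ and $\eta\ne0$. Identify the horizontal plane with $\mathbb C$ by a real linear map under which $\mathbf v^z=e^{i\omega_2t}$. If $Q_0\equiv0$, then $e^{-i\omega_2t}\mathbf v^\eta$ is real. The frequencies of $\mathbf v^\eta$ then form a nonempty subset of $\{\pm\omega_1,\pm\omega_3\}$ that is symmetric about $\omega_2$. It must contain $\omega_3$, and hence $2\omega_2-\omega_3$. By (5.5) this number lies strictly between $\omega_1$ and $\omega_2$, a contradiction.

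By homogeneity, the time average satisfies $\langle Q_0^2\rangle\ge\kappa|z|^2|\eta|^2$ for some $\kappa>0$. The linear flow acts as a bounded group on polynomials of bidegree $(2,2)$ in $(z,\eta)$. So there is such a polynomial $\Sigma$ whose derivative along the linear flow is $Q_0^2-\langle Q_0^2\rangle$.

Set $U=\frac12|\eta|^2+k\Sigma$. Along the closed loop, (5.7) gives
$$\frac d{dt}\tfrac12|\eta|^2\le C_0|\zeta|^2|\eta|^2-kQ^2,$$
with $C_0$ independent of $k$. We also have $\dot z-A_z(0)z=O_k(|\zeta|^2)$ and $\dot\eta-A_\eta(0)\eta=O_k(|\zeta||\eta|)$. Therefore
$$\dot U\le\big(C_0|\zeta|^2-k\kappa|z|^2+O_k(|\zeta|^3)\big)|\eta|^2,\qquad\dot c=O_k(|\zeta|^3|\eta|).\tag{5.8}$$

*Step 4: Stability.* Fix $k=5(C_0+2)/\kappa$, and work in a neighborhood small enough for the estimates below and for $\frac14|\eta|^2\le U\le|\eta|^2$. Set
$$r^2=|c|^2+|\eta|^2,\qquad\mathcal V=|c|+\sqrt U,$$
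so that $r/2\le\mathcal V\le2r$.

If $r\ge2|z|$, then (5.6) gives $E\ge r^2/4$, and so $\mathcal V\le4\sqrt{|E|}$.

If $r<2|z|$, then $|\zeta|^2\le5|z|^2$, and (5.8) gives $\dot U\le-|\zeta|^2|\eta|^2$. For $\eta\ne0$ it follows that, almost everywhere,
$$\dot{\mathcal V}\le-\tfrac12|\zeta|^2|\eta|+O_k(|\zeta|^3|\eta|)\le0.$$
The set $\{\eta=0\}$ is invariant, and $\mathcal V$ is constant along solutions in it.

Since $E$ is conserved, $\mathcal V(t)\le\max\{\mathcal V(0),4\sqrt{|E|}\}$ as long as the solution stays in the neighborhood. By (5.6), $|z|^2=r^2-2E+O(|\zeta|^3)$, and hence $|\zeta(t)|\le C|\zeta(0)|$. For small initial data the solution therefore never leaves the neighborhood. ∎

## Appendix A. Two Lemmas on Invariant Sets

The first lemma adapts the argument of [1, 6] to three degrees of freedom with a circle symmetry. It uses Moser's small twist theorem [15], [20, §34] in the following form. There exist $n$ and $\delta_0>0$ with this property. Consider an exact symplectic map
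$$(\alpha,r)\mapsto(\alpha+\alpha_0+\varepsilon r+\varepsilon g_1,\ r+\varepsilon g_2),\qquad1\le r\le2,\quad0<|\varepsilon|\le1,$$
with $\|g_1\|_{C^n}+\|g_2\|_{C^n}<\delta_0$. Then it has an invariant closed curve that goes around the annulus.

**Lemma A.1.** *Let $\phi_j=\arg z_j$ and $N_j=\kappa_j|z_j|^2$ be canonical coordinates on $\mathbb C^3$, with $\kappa_1,\kappa_3>0>\kappa_2$. Let $H(z;\nu)$ be real-analytic and invariant under $z\mapsto e^{it}z$, with $H(0;\nu)=0$ and*
$$H(z;0)=\sum\omega_jN_j+H_4(z)+O(|z|^6),\qquad\omega_1<\omega_2<\omega_3.$$
*Suppose that the average $\langle H_4\rangle$ of the quartic part along the linear flow is nonzero at every $z\ne0$ with $\sum N_j=\sum\omega_jN_j=0$. Then for every $\varepsilon_0>0$ there is $\delta>0$ such that $|z(0)|,|\nu|<\delta$ implies $|z(t)|<\varepsilon_0$ for all $t\geq 0$.*

*Proof.* One step of Birkhoff normalization, equivariant and independent of $\nu$, replaces $H_4$ by $\langle H_4\rangle$. Set
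$$J=\sum N_j,\qquad G=\frac{H-\omega_2J}{\omega_3-\omega_2},\qquad\rho=\frac{\omega_2-\omega_1}{\omega_3-\omega_2}.$$
The flows of $G$ and $H$ differ by a rotation and a rescaling of time, so it suffices to study $G$. With $\alpha=\phi_1-\phi_2$ and $\gamma=\phi_3-\phi_2$, the pairs $(\alpha,N_1)$, $(\gamma,N_3)$ and $(\phi_2,J)$ are canonical, and $\phi_2$ is cyclic.

First let $G=J=\nu=0$. Write $N_1=\varepsilon r$ and $N_3=\varepsilon r'$, with $r$ in a large fixed compact interval of positive numbers. Solving $G=0$ gives
$$-r'=-\rho r+\varepsilon r^2f(\alpha+\rho\gamma)+O(\varepsilon^2).$$
By hypothesis, $f$ is a nonzero constant if $\rho\ne1$, and a nowhere vanishing $2\pi$-periodic function if $\rho=1$. Since $\dot\gamma=1+O(\varepsilon)$, we may use $\gamma$ as time, and $-r'$ is then the Hamiltonian for $(\alpha,r)$. The return map to $\gamma=0$ is exact symplectic. Up to $O(\varepsilon^2)$, it is the time-$2\pi\varepsilon$ map of $r^2f(\alpha)$ followed by the rotation through $-2\pi\rho$.

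Introduce the canonical coordinates
$$\tilde\alpha=k\int_0^\alpha|f|^{-1/2},\qquad\tilde r=r|f(\alpha)|^{1/2}/k,$$
where $k>0$ is chosen so that $\tilde\alpha$ has period $2\pi$. Then $r^2f=\pm k^2\tilde r^2$, and the return map is
$$(\tilde\alpha,\tilde r)\mapsto(\tilde\alpha-2\pi\rho\pm4\pi k^2\varepsilon\tilde r,\ \tilde r)+O(\varepsilon^2)$$
in the $C^n$ norm on $1\le\tilde r\le2$.

We may assume that $\varepsilon_0$ is small. Fix a sufficiently small $\varepsilon\ll\varepsilon_0^2$. If $|G|,|J|,|\nu|\le\delta$, with $\delta$ small depending on $\varepsilon$, then the return map is still exact symplectic and obeys the same estimate. Moser's theorem gives an invariant curve. Its orbits form an invariant torus that separates small from large $r$ in the space of $(\alpha,\gamma,r)$.

On these levels, within $|z|\le\varepsilon_0$, we have
$$N_3=\rho N_1+O(|z|^4+\delta),\qquad-N_2=N_1+N_3+O(\delta).$$
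Thus $|z|^2\le C(N_1+\delta)$, and the coordinates above cover the entire part of the level where $r$ lies in the chosen interval. A solution going from $|z|<\delta$ to $|z|=\varepsilon_0$ would have to traverse that interval. It would then cross the invariant torus, which is impossible. ∎

The second lemma is Lyapunov's center theorem with parameters. We include the standard proof by Lyapunov–Schmidt reduction; compare [12, Chapter VIII].

**Lemma A.2.** *Let $\dot h=F(c,h)$, with $h=(z,\eta)\in\mathbb R^2\times\mathbb R^4$, be analytic and odd in $h$. Suppose that it has an analytic first integral $E$, even in $h$, whose quadratic part in $h$ is $\frac12(|\eta|^2-|z|^2)$. Suppose that $D_hF(c,0)$ is block diagonal. At $c=0$, let the $z$-block have eigenvalues $\pm i\omega_2\neq0$, and let the $\eta$-block have none in $i\omega_2\mathbb Z$. Then, for small $c$, there are invariant discs $\eta=\Psi(c,z)$, where $\Psi$ is analytic, odd in $z$, and $O(|z|^3)$.*

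*Proof.* Identify the $z$-plane with $\mathbb C$ so that the $z$-block at $c=0$ is multiplication by $i\omega_2$. For small $2\pi$-periodic $C^1$ loops $\gamma(s)$, consider
$$\omega\gamma'=F(c,\gamma)+\lambda\nabla_hE(c,\gamma).$$
Along a solution, $\omega\,dE/ds=\lambda|\nabla_hE|^2$. So every nonzero solution has $\lambda=0$.

The linearization at $(\gamma,\omega,\lambda,c)=(0,\omega_2,0,0)$ is Fredholm of index zero. The loops $(we^{is},0)$, with $w\in\mathbb C$, form its kernel and a complement of its range. The implicit function theorem gives $\gamma$ as an analytic function of $(w,\omega,\lambda,c)$, which is odd in $w$ and equivariant under shifts of $s$. By equivariance, the remaining equation has the form
$$w\,g(|w|^2,\omega,\lambda,c)=0,\qquad g(0,\omega,\lambda,0)=i(\omega_2-\omega)-\lambda.$$
It can be solved for $(\omega,\lambda)$ as analytic functions of $(|w|^2,c)$.

As $w$ varies, the points $\gamma(0)$ fill an invariant disc, which is tangent to the $z$-plane when $c=0$. It is therefore the graph of an odd analytic function $\Psi(c,\cdot)$. Its tangent plane at the origin is invariant under $D_hF(c,0)$, whose two blocks have disjoint spectra. Hence $D_z\Psi(c,0)=0$, and $\Psi=O(|z|^3)$. ∎

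## References

[1] V. I. Arnold, The stability of the equilibrium position of a Hamiltonian system of ordinary differential equations in the general elliptic case, *Soviet Math. Dokl.* 2 (1961).

[2] A. M. Bloch, D. E. Chang, N. E. Leonard, and J. E. Marsden, Controlled Lagrangians and the stabilization of mechanical systems II: Potential shaping, *IEEE Trans. Automat. Control* 46 (2001).

[3] A. M. Bloch, P. S. Krishnaprasad, J. E. Marsden, and T. S. Ratiu, Dissipation induced instabilities, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 11 (1994).

[4] A. M. Bloch, N. E. Leonard, and J. E. Marsden, Controlled Lagrangians and the stabilization of mechanical systems I: The first matching theorem, *IEEE Trans. Automat. Control* 45 (2000).

[5] A. Bressan and F. Rampazzo, Moving constraints as stabilizing controls in classical mechanics, arXiv:0804.0398.

[6] H. E. Cabral and K. R. Meyer, Stability of equilibria and fixed points of conservative systems, *Nonlinearity* 12 (1999).

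[7] D. E. Chang, On the method of interconnection and damping assignment passivity-based control for the stabilization of mechanical systems, arXiv:1301.4285.

[8] N. G. Chetaev, *The Stability of Motion*, Pergamon, 1961.

[9] C. Contreras and T. Ohsawa, Controlled Lagrangians and stabilization of Euler–Poincaré mechanical systems with broken symmetry I: Kinetic shaping, arXiv:2003.10584.

[10] C. Contreras and T. Ohsawa, Controlled Lagrangians and stabilization of Euler–Poincaré mechanical systems with broken symmetry II: Potential shaping, arXiv:2103.03787.

[11] B. Gharesifard, Stabilization of systems with one degree of underactuation with energy shaping, a geometric approach, arXiv:1002.2135.

[12] M. Golubitsky and D. G. Schaeffer, *Singularities and Groups in Bifurcation Theory*, Vol. I, Springer, 1985.

[13] V. Jurdjevic and J. P. Quinn, Controllability and stability, *J. Differential Equations* 28 (1978).

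[14] J. E. Marsden and T. S. Ratiu, *Introduction to Mechanics and Symmetry*, 2nd ed., Springer, 1999.

[15] J. Moser, On invariant curves of area-preserving mappings of an annulus, *Nachr. Akad. Wiss. Göttingen Math.-Phys. Kl. II* (1962).

[16] R. Ortega, M. W. Spong, F. Gómez-Estern, and G. Blankenstein, Stabilization of a class of underactuated mechanical systems via interconnection and damping assignment, *IEEE Trans. Automat. Control* 47 (2002).

[17] A. Ostrowski and H. Schneider, Some theorems on the inertia of general matrices, *J. Math. Anal. Appl.* 4 (1962).

[18] G. W. Patrick, Stability by KAM confinement of certain wild, nongeneric relative equilibria of underwater vehicles with coincident centers of mass and buoyancy, arXiv:math/0204028.

[19] G. W. Patrick, R. M. Roberts, and C. Wulff, Stability transitions for axisymmetric relative equilibria of Euclidean symmetric Hamiltonian systems, arXiv:0705.1552.

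[20] C. L. Siegel and J. K. Moser, *Lectures on Celestial Mechanics*, Springer, 1971.

[21] L.-S. Wang and P. S. Krishnaprasad, Gyroscopic control and stabilization, *J. Nonlinear Sci.* 2 (1992).

[22] J. C. Willems, Dissipative dynamical systems, Part I: General theory, *Arch. Rational Mech. Anal.* 45 (1972).
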